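\documentclass[12pt,reqno]{amsart}

\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\ep}{\varepsilon}
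\newcommand{\ga}{\gamma}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Anticipative filtering and half a Malliavin derivative]
{On the stability of the anticipative filter \\ under half a Malliavin derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a filtering problem with Lipschitz coefficients and nondegenerate additive noises, whose initial condition $X_0$ may depend on the whole path of the observation noise (but not on the signal noise). If $X_0$ has half a Malliavin derivative in $L^2$, we show that the observation, together with the signal after any positive time, has finite relative entropy with respect to the classical model on the infinite horizon. We deduce that the anticipative filter merges with the classical filter, almost surely and in total variation, whenever the classical filter is stable. This covers signals with an invariant probability measure and detectable linear systems. The exponent is optimal: for every detectable linear system with a nonzero observation matrix, stability fails for a bounded $X_0$ having every smoothness below $1/2$. For detectable linear systems with Gaussian anticipation we also find the leading term of the difference between the two filters, with no assumption on the correlation function.
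\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Filtering theory deals with a signal $X$ in $\RR^m$ which is seen only through a noisy observation $Z$ in $\RR^n$. We work with the standard model
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t a(X_s)\,ds+W_t,\qquad Z_t=\int_0^t h(X_s)\,ds+N_t,\qquad t\ge0 .
\end{equation}
Here $W$ and $N$ are independent standard Brownian motions, and $a,h$ are globally Lipschitz with constants $L_a,L_h$. The optimal filter $\pi_t$ is the conditional law of $X_t$ given $(Z_s)_{s\le t}$.

In the classical theory $X_0$ is independent of $(W,N)$; see \cite{BC,LS}. The filter is then called stable if it forgets the law of $X_0$. For linear systems this question is treated in \cite{OP,BDM}, and Nguyen and Park \cite{NP} have recently obtained exponential rates in total variation for detectable linear systems with non-Gaussian initial laws. For nonlinear systems with an ergodic signal, stability was proved by van Handel \cite{vH}. A survey is given in \cite{CLH}.

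The problem is called anticipative when $X_0$ depends on $N$. It was considered for a constant signal by Aase, Bjuland and {\O}ksendal \cite{ABO}, and for the model \eqref{eq:model} by Lin, Liu and Tindel \cite{LLT}, whose paper is our starting point. They assume that $(X_0,N)$ is jointly Gaussian and that
\begin{equation}\label{eq:rho}
\rho(t)=\EE[N_tX_0^T]
\end{equation}
is of class $C^2$, and they derive filter equations by enlarging the filtration of $N$ with $X_0$. Their stability theorem assumes in addition that the system is linear and detectable and that $\rho'$ vanishes after a finite time. It states that the anticipative filter then approaches the usual Kalman--Bucy filter exponentially fast. Under the last assumption the model becomes a classical one after a finite time. We are not aware of a stability result for an anticipation that lasts forever.

The purpose of this paper is to treat such anticipations, for nonlinear systems and without Gaussianity, and to find how much regularity they need. Throughout, we let
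\[
X_0=F(\xi,N),
\]
where $F$ is measurable, $\xi$ takes values in a Polish space, and $\xi,N,W$ are independent. Every joint law of $(X_0,N)$ can be realized in this way. For a square integrable function $G$ of $(\xi,N)$, let $J_kG$ be its projection on the $k$-th Wiener chaos of $N$, with $\xi$ frozen. The Malliavin--Sobolev space $\DD^{\alpha,2}$ is defined by the norm
\[
\|G\|_\alpha^2=\sum_{k\ge0}(1+k)^\alpha\,\EE|J_kG|^2 .
\]
In particular $\|G\|_1^2=\EE|G|^2+\EE\|DG\|_{L^2}^2$, where $D$ is the Malliavin derivative with respect to $N$ (see \cite{Nu}). Our assumption is the following.

\begin{hyp}\label{hyp}
The initial condition $X_0$ belongs to $\DD^{1/2,2}$.
\end{hyp}

This holds whenever $(X_0,N)$ is jointly Gaussian. Indeed, in that case we can write
\begin{equation}\label{eq:gaussX0}
X_0=\xi+\int_0^\infty\rho'(s)^T\,dN_s ,
\end{equation}
where $\rho$ is automatically absolutely continuous with $\rho'\in L^2(\RR_+)$. It also holds for every element of $\DD^{1,2}$. For qualitative statements we only need $X_0\in\DD^{1/2,2}_{\loc}$. By this we mean that there are $X_0^i\in\DD^{1/2,2}$, $i\ge1$, such that almost surely $X_0=X_0^i$ for some $i$. The local class contains every countably valued $X_0$ and every function of $\xi$ alone.

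We obtain the following results.

\noindent\emph{(i)}
Under Hypothesis \ref{hyp} and for each $\tau>0$, the law of $\big(Z,(X_t)_{t\ge\tau}\big)$ has relative entropy at most $C_\tau\|X_0-x\|_{1/2}^2$ with respect to its law in the classical model started at $x$ (Theorem \ref{thm:entropy}). This gives a Kushner--FKK equation for $\pi$ on $[\tau,\infty)$, in which the anticipation appears as a drift of finite total energy (Theorem \ref{thm:equation}).

\noindent\emph{(ii)}
If the classical filter is stable, then for every $X_0\in\DD^{1/2,2}_{\loc}$ the total variation distance between $\pi_t$ and the classical filter with an arbitrary prior tends to $0$ almost surely. This is our main result, Theorem \ref{thm:main}. It applies when the signal has an invariant probability measure, and when the system is linear and detectable.

\noindent\emph{(iii)}
For a detectable linear system under Hypothesis \ref{hyp}, the mean relative entropy and the mean squared Wasserstein distance between $\pi_t$ and the Kalman--Bucy filter tend to $0$ and are integrable on $[1,\infty)$ (Theorem \ref{thm:linear}).

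\noindent\emph{(iv)}
If moreover $(X_0,N)$ is jointly Gaussian, we compute the difference of the two filters up to an exponentially small error, for an arbitrary $\rho$. For each rate below the classical stability exponent, we give a necessary and sufficient condition on $\rho$ for mean square convergence at that rate (Theorem \ref{thm:gauss}). The stability theorem of \cite{LLT} is the case where $\rho$ is eventually constant.

\noindent\emph{(v)}
The exponent $1/2$ cannot be lowered. If $h$ is $C^1$ and not constant, and $\sqrt{1+k}$ is replaced by any weight which is $o(\sqrt k)$, there is a bounded $X_0$ of finite norm for which an arbitrarily short piece of $Z$ reveals the whole path of $N$. For a detectable linear system with $h\ne0$, the optimal filter and the Kalman--Bucy filter are then mutually singular at every positive time (Theorem \ref{thm:counter}).

\smallskip
No pointwise rate is claimed in (ii). Even in the setting of (iv) the convergence may be only polynomial. The proof of (i), on which (ii)--(iv) rest, has two ingredients.

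\noindent\emph{(a)}
We do not enlarge the filtration with $X_0$. We write $N$ as a sum of independent Brownian motions with variances of order $4^{-j}$, and expand $X_0$ in the corresponding martingale differences $\Delta_j$. The signal noise is used to remove $\Delta_j$ from the signal in a time of order $2^{-j}$, at an entropy cost of order $2^j|\Delta_j|^2$.

\noindent\emph{(b)}
Before it is removed, $\Delta_j$ leaves a trace in the observation. We absorb this trace in the next component of $N$, on which $\Delta_j$ does not depend. The cost is again of order $2^j|\Delta_j|^2$, and the mean total cost is controlled by the $\DD^{1/2,2}$ norm.

Shifts that are adapted to a scale parameter rather than to time are used in \cite{BG}, and the description of fractional smoothness by martingale approximation goes back to work such as \cite{GT}. Other borrowed ideas are credited where they appear.

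\begin{notation}
Let $\cf_t=\sigma(X_s,Z_s;\,s\le t)$ and $\cz_t=\sigma(Z_s;\,s\le t)$, and set
\[
\ct_t=\cz_\infty\vee\sigma(X_s;\,s\ge t),\qquad \ct_\infty=\bigcap_{t>0}\ct_t .
\]
We view these as $\sigma$-fields on the path space of $(X,Z)$, and still write $\PP$ for the law of $(X,Z)$. The law of the classical model, where $X_0\sim\nu$ is independent of $(W,N)$, is $\QQ_\nu$. Its expectation is $\EE_\nu$, its filter is $\pi^\nu_t$, and $\QQ_x=\QQ_{\delta_x}$. We write $\hat G_t=\EE[G_t|\cz_t]$. The quadratic Wasserstein distance is $d_W$, and $\|\cdot\|_{\TV}$ is normalized so that singular probability measures are at distance $2$.

The relative entropy is denoted by $H(\cdot|\cdot)$, or by $H_\ca(\cdot|\cdot)$ when both measures are restricted to a $\sigma$-field $\ca$. We use freely its convexity, its monotonicity in $\ca$, the chain rule, and the entropy inequality $\int f\,d\mu\le H(\mu|\mu')+\log\int e^f d\mu'$.
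\end{notation}

\section{Change of measure}\label{sec:change}

In this section we compare $\PP$ with $\QQ_x$. Let $B^1,B^2,\dots$ be independent standard Brownian motions in $\RR^n$, independent of $(\xi,W)$. Only joint laws matter, so we may assume that
\begin{equation}\label{eq:split}
N=\sum_{j\ge1}s_jB^j,\qquad s_j=\sqrt3\,2^{-j}.
\end{equation}
The series converges locally uniformly almost surely, and $s_1^2+\dots+s_j^2=1-4^{-j}$. Set $\cb_j=\sigma(\xi,B^1,\dots,B^j)$ for $j\ge0$. We first express Hypothesis \ref{hyp} in terms of this filtration.

\begin{lemma}\label{lem:scales}
For $G\in\DD^{1/2,2}$, set $\Delta_0=\EE[G|\cb_0]$ and $\Delta_j=\EE[G|\cb_j]-\EE[G|\cb_{j-1}]$ for $j\ge1$. Then
\[
S:=\sum_{j\ge0}2^j\,\EE|\Delta_j|^2\le5\,\|G\|_{1/2}^2 .
\]
\end{lemma}

\begin{proof}
Write $g_k=\EE|J_kG|^2$. Mehler's formula gives $\EE|\EE[G|\cb_j]|^2=\sum_k(1-4^{-j})^kg_k$, with $0^0=1$. Hence
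\[
\sum_{i>j}\EE|\Delta_i|^2=\sum_k\big(1-(1-4^{-j})^k\big)g_k\le\sum_k\min(1,k4^{-j})\,g_k .
\]
Splitting the sum according to whether $2^j\le\sqrt k$, we get $\sum_{j\ge0}2^j\min(1,k4^{-j})\le4\sqrt k$. Since $2^i=1+\sum_{0\le j<i}2^j$, it follows that
\[
S=\EE|G|^2+\sum_{j\ge0}2^j\sum_{i>j}\EE|\Delta_i|^2\le\sum_k(1+4\sqrt k)\,g_k\le5\|G\|_{1/2}^2 .\qedhere
\]
\end{proof}

Relative entropy has no triangle inequality, but there is a substitute for translations. Let $\WW$ be the Wiener measure on $C(\RR_+;\RR^n)$.

\begin{lemma}\label{lem:shift}
Let $\mu$ be a probability measure on $C(\RR_+;\RR^n)$, let $u\in L^2(\RR_+;\RR^n)$, and let $\mu^u$ be the translate of $\mu$ by $\int_0^\cdot u_s\,ds$. Then
\[
H(\mu^u|\WW)\le2H(\mu|\WW)+\|u\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
Assume $H(\mu|\WW)<\infty$, and let $\omega(u)$ be the Wiener integral of $u$. By the entropy inequality, $\omega(u)$ is $\mu$-integrable and $\int\omega(u)\,d\mu\le H(\mu|\WW)+\frac12\|u\|_{L^2}^2$. By the Cameron--Martin formula,
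\[
H(\mu^u|\WW)=H(\mu|\WW^{-u})=H(\mu|\WW)+\int\omega(u)\,d\mu+\tfrac12\|u\|_{L^2}^2 .
\]
These two relations give the claim.
\end{proof}

We can now prove the basic estimate of the paper.

\begin{theorem}\label{thm:entropy}
Assume Hypothesis \ref{hyp}. For all $\tau>0$ and $x\in\RR^m$,
\[
H_{\ct_\tau}(\PP|\QQ_x)\le C_\tau\,\|X_0-x\|_{1/2}^2,\qquad\text{where}\quad C_\tau=\frac{10}{\tau}+5\tau(L_a^2+L_h^2).
\]
\end{theorem}

\begin{proof}
Let $\Delta_j$ and $S$ be given by Lemma \ref{lem:scales} for $G=X_0-x$.

\smallskip\noindent\emph{Step 1: Removing $G$ from the signal.}
Put $\chi_j(t)=(1-2^jt/\tau)_+$, so that $\|\chi_j\|_{L^2}^2=\tau2^{-j}/3$ and $\|\chi_j'\|_{L^2}^2=2^j/\tau$. Define
\[
y^{-1}=0,\qquad y^j_t=\sum_{i=0}^j\chi_i(t)\Delta_i .
\]
The sequence $(y^j)$ is a $(\cb_j)$-martingale with values in the Sobolev space $H^1(\RR_+;\RR^m)$, and it is bounded in $L^2$ because $S<\infty$. It therefore converges in $H^1$, almost surely and in mean square. In particular it converges uniformly almost surely. Its limit $y$ satisfies
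\begin{equation}\label{eq:y}
y_0=G,\qquad y_t=0\ \text{ for }t\ge\tau,\qquad \EE\|y\|_{L^2}^2\le\frac{\tau S}{3},\qquad \EE\|y'\|_{L^2}^2=\frac S\tau .
\end{equation}
The process $Y=X-y$ coincides with $X$ on $[\tau,\infty)$ and solves
\[
Y_t=x+\int_0^t\big(a(Y_s)+b_s\big)ds+W_t,\qquad b_s=a(Y_s+y_s)-a(Y_s)-y'_s .
\]
Conditionally on $\cb_\infty$, the path $y$ is deterministic, $W$ is a Brownian motion, and $|b|$ is bounded by the square integrable function $L_a|y|+|y'|$. Let $\mathbb S_x$ be the law of the signal started at $x$. By Girsanov's theorem, the conditional law of $Y$ given $\cb_\infty$ has relative entropy $\frac12\EE[\|b\|_{L^2}^2|\cb_\infty]$ with respect to $\mathbb S_x$. With $R=\Law(\xi)\otimes\mathbb S_x\otimes\WW^{\otimes\mathbb N}$, we deduce from \eqref{eq:y} that
\begin{equation}\label{eq:H0}
H_0:=H\big(\Law(\xi,Y,B^1,B^2,\dots)\,\big|\,R\big)=\tfrac12\EE\|b\|_{L^2}^2\le\Big(\frac{L_a^2\tau}{3}+\frac1\tau\Big)S .
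\end{equation}

\smallskip\noindent\emph{Step 2: Removing $G$ from the observation.}
For $j\ge0$ set
\[
u^j_t=h(Y_t+y^j_t)-h(Y_t+y^{j-1}_t),\qquad \tilde B^{j+1}=B^{j+1}+\frac1{s_{j+1}}\int_0^\cdot u^j_s\,ds .
\]
Since $|u^j|\le L_h\chi_j|\Delta_j|$, we have
\begin{equation}\label{eq:cost}
\sum_{j\ge0}s_{j+1}^{-2}\,\EE\|u^j\|_{L^2}^2\le\sum_{j\ge0}\frac{4^{j+1}}3\,L_h^2\,\frac{\tau2^{-j}}3\,\EE|\Delta_j|^2=\frac49L_h^2\tau S .
\end{equation}
The whole path $u^j$ is measurable with respect to $\ch_j=\sigma(\xi,Y,B^1,\dots,B^j)$. By induction, $\ch_j=\sigma(\xi,Y,\tilde B^1,\dots,\tilde B^j)$. Moreover, if $\mu_j$ is the conditional law of $B^{j+1}$ given $\ch_j$, then the conditional law $\tilde\mu_j$ of $\tilde B^{j+1}$ given $\ch_j$ is the translate of $\mu_j$ by $s_{j+1}^{-1}\int_0^\cdot u^j_s\,ds$.

Let $\tilde H_0$ be defined as $H_0$, with the $\tilde B^j$ in place of the $B^j$. Let $H_*$ be the relative entropy of $\Law(\xi,Y)$ with respect to $\Law(\xi)\otimes\mathbb S_x$. The chain rule gives
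\[
H_0=H_*+\sum_{j\ge0}\EE H(\mu_j|\WW),\qquad \tilde H_0=H_*+\sum_{j\ge0}\EE H(\tilde\mu_j|\WW).
\]
We apply Lemma \ref{lem:shift} to each term, and then use \eqref{eq:H0}, \eqref{eq:cost} and Lemma \ref{lem:scales}. This yields
\begin{equation}\label{eq:H0tilde}
\tilde H_0\le2H_0+\tfrac49L_h^2\tau S\le\Big(\frac2\tau+\tau(L_a^2+L_h^2)\Big)S\le C_\tau\|G\|_{1/2}^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: Conclusion.}
The series $\sum_ju^j$ telescopes and converges uniformly to $h(X)-h(Y)$. In view of \eqref{eq:split},
\[
Z_t=\int_0^th(Y_s)\,ds+\sum_{j\ge1}s_j\tilde B^j_t .
\]
Thus $(Y,Z)$ is the image of $(\xi,Y,\tilde B^1,\tilde B^2,\dots)$ under a measurable map, and the same map sends $R$ to $\QQ_x$. Hence $H(\Law(Y,Z)|\QQ_x)\le\tilde H_0$. Since $Y=X$ on $[\tau,\infty)$, the theorem follows from \eqref{eq:H0tilde}.
\end{proof}

\begin{cor}\label{cor:ac}
Let $\tau>0$ and let $\nu$ be a probability measure on $\RR^m$.

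(a) If $X_0\in\DD^{1/2,2}_{\loc}$, then $\PP\ll\QQ_\nu$ on $\ct_\tau$. In particular all the measures $\QQ_\nu$ are equivalent on $\ct_\tau$.

(b) If Hypothesis \ref{hyp} holds and $\nu$ has a second moment, then
\begin{equation}\label{eq:K}
K_{\tau,\nu}:=H_{\ct_\tau}(\PP|\QQ_\nu)\le C_\tau\int\|X_0-x\|_{1/2}^2\,\nu(dx)<\infty .
\end{equation}
\end{cor}

\begin{proof}
We have $\QQ_\nu=\int\QQ_x\,\nu(dx)$, so (b) follows by convexity. For (a), let $E\in\ct_\tau$ satisfy $\QQ_\nu(E)=0$. Then $\QQ_x(E)=0$ for some $x$. Let $\PP^i$ be the law of the system started from $X_0^i$. Theorem \ref{thm:entropy} gives $\PP^i(E)=0$. Since \eqref{eq:model} is solved path by path, $\PP(E)\le\sum_i\PP^i(E)=0$. The last assertion of (a) is the case $X_0=\xi$.
\end{proof}

\section{Anticipative filter: Nonlinear case}\label{sec:nonlinear}

In this section and the next, $X_0\in\DD^{1/2,2}_{\loc}$. By Corollary \ref{cor:ac}, the classical filter $\pi^\nu$ is a well defined functional of $Z$ under $\PP$. It is the estimate computed by an observer who ignores the anticipation. The law of $Z$ is also locally absolutely continuous with respect to $\WW$, so $\cz_t$ and $\cz_{t+}$ agree up to null sets. We always take weakly right continuous versions of the filters (see \cite[Chapter 2]{BC}).

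\subsection{Filter equation}
We shall need the following form of Girsanov's theorem, due to F\"ollmer \cite{Fo}. We recall the short argument of L\'eonard \cite{Le}.

\begin{lemma}\label{lem:drift}
Let $B$ be a Brownian motion in a filtration $(\ca_t)_{t\ge\tau}$ under $\QQ$, and suppose that $K=H_{\ca_\infty}(\PP|\QQ)<\infty$. Then there is a predictable $\beta$ with $\EE\int_\tau^\infty|\beta_s|^2ds\le2K$, such that $B-\int_\tau^\cdot\beta_s\,ds$ is an $(\ca_t)$-Brownian motion under $\PP$.
\end{lemma}

\begin{proof}
Let $u$ be a bounded elementary predictable process with bounded support in time. The entropy inequality shows that $\int u^TdB$ is $\PP$-integrable and that $\EE\int u^TdB\le K+\frac12\EE\int|u|^2ds$. Replacing $u$ by its multiples, we get $|\EE\int u^TdB|^2\le2K\,\EE\int|u|^2ds$. The Riesz theorem provides a predictable $\beta$ with the stated bound such that $\EE\int u^TdB=\EE\int u^T\beta\,ds$ for all such $u$. So $B-\int_\tau^\cdot\beta_s\,ds$ is a $\PP$-martingale. Its quadratic variation is that of $B$, and L\'evy's theorem applies.
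\end{proof}

For $t\ge\tau$, set $\cg_t=\cz_t\vee\sigma(X_s;\,\tau\le s\le t)$. Note that $\cg_\infty=\ct_\tau$. Let $L=\frac12\Delta+a\cdot\nabla$ be the generator of the signal.

\begin{theorem}\label{thm:equation}
Assume Hypothesis \ref{hyp}. Let $\tau>0$, let $\nu$ have a second moment, and let $K_{\tau,\nu}$ be given by \eqref{eq:K}. Then

(a) There is a $(\cg_t)$-predictable process $\beta$ with $\EE\int_\tau^\infty|\beta_s|^2ds\le2K_{\tau,\nu}$, such that the pair $\big(W_t-W_\tau,\ N_t-N_\tau-\int_\tau^t\beta_s\,ds\big)_{t\ge\tau}$ is a $(\cg_t)$-Brownian motion.

(b) Set $k_t=h(X_t)+\beta_t$. The innovation $V_t=Z_t-Z_\tau-\int_\tau^t\hat k_s\,ds$ is a $(\cz_t)$-Brownian motion, and for $f\in C_b^2(\RR^m)$ and $t\ge\tau$,
\begin{equation}\label{eq:FKK}
\langle\pi_t,f\rangle=\langle\pi_\tau,f\rangle+\int_\tau^t\langle\pi_s,Lf\rangle\,ds
+\int_\tau^t\Big(\EE[f(X_s)k_s^T|\cz_s]-\langle\pi_s,f\rangle\hat k_s^T\Big)dV_s .
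\end{equation}

(c) We have $\displaystyle\EE\int_\tau^\infty|\langle\pi_t-\pi^\nu_t,h\rangle|^2dt\le8K_{\tau,\nu}$.
\end{theorem}

\begin{proof}
The process $Z_t-Z_\tau-\int_\tau^th(X_s)ds$ is a $(\cg_t)$-Brownian motion under $\QQ_\nu$, so Lemma \ref{lem:drift} provides $\beta$. The process $W-W_\tau$ is $(\cg_t)$-adapted. Its increments after time $t$ are independent of $(\xi,N,(W_s)_{s\le t})$, so it is a $(\cg_t)$-martingale under $\PP$. The covariation of $W$ and $N$ vanishes, and L\'evy's theorem gives (a).

By (a), on $[\tau,\infty)$ the observation has the $(\cg_t)$-adapted drift $k$. The martingale part of $f(X)$ is orthogonal to the martingale part of $Z$. Furthermore $\EE|X_t|^2$ is locally bounded by Gronwall's lemma, so $k$ and $Lf(X)$ are square integrable on bounded time intervals. Item (b) is thus the Fujisaki--Kallianpur--Kunita equation \cite[Theorem 8.1]{LS}, with initial information $\cz_\tau$.

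For (c), apply Lemma \ref{lem:drift} in the filtration $(\cz_t)$ to $Z_t-Z_\tau-\int_\tau^t\langle\pi^\nu_s,h\rangle ds$, which is a Brownian motion under $\QQ_\nu$. By (b) and the uniqueness of the semimartingale decomposition, its drift under $\PP$ is $\langle\pi_t-\pi^\nu_t,h\rangle+\hat\beta_t$. This drift and $\hat\beta$ both have mean energy at most $2K_{\tau,\nu}$, which proves (c).
\end{proof}

\begin{remark}
Equation \eqref{eq:FKK} is not closed in general, since $\beta$ depends on the path. When $(X_0,N)$ is Gaussian and $\rho\in C^2$, a closed equation for an augmented signal is given in \cite{LLT}. Item (c) needs no ergodicity or detectability. For $X_0$ independent of $N$, bounds of this type are due to Clark, Ocone and Coumarbatch \cite{COC}.
\end{remark}

\subsection{Asymptotic stability}
The link between stability and the $\sigma$-field $\ct_\infty$ is well known for densities depending on $X_0$ only; see \cite{CLH} and \cite[Section 5]{vH}. We adapt that argument to densities depending on the whole trajectory. For a probability density $\Phi$ with respect to $\QQ_\nu$, write $\pi^\Phi$ for the filter under the measure $\Phi\QQ_\nu$.

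\begin{lemma}\label{lem:tail}
For a given $\nu$, the following are equivalent.

(1) $\ct_\infty=\cz_\infty$ up to $\QQ_\nu$-null sets.

(2) For every $s<\infty$ and every bounded, strictly positive, $\cf_s$-measurable density $\Phi$, we have $\EE_\nu[\Phi\,\|\pi^\Phi_t-\pi^\nu_t\|_{\TV}]\to0$.

(3) For every density $\Phi$, we have $\|\pi^\Phi_t-\pi^\nu_t\|_{\TV}\to0$ almost surely under $\Phi\QQ_\nu$.
\end{lemma}

\begin{proof}
For $\Phi\in L^1(\QQ_\nu)$ set $\Lambda_t(\Phi)=\big|\EE_\nu[\Phi|\cz_t,X_t]-\EE_\nu[\Phi|\cz_t]\big|$. If $\Phi$ is a density, Bayes' formula gives
\begin{equation}\label{eq:bayes}
\EE_\nu[\Phi|\cz_t]\;\|\pi^\Phi_t-\pi^\nu_t\|_{\TV}=\EE_\nu[\Lambda_t(\Phi)|\cz_t].
\end{equation}
Under $\QQ_\nu$, the shifted pair $(X_{t+\cdot},Z_{t+\cdot}-Z_t)$ has conditional law $\QQ_{X_t}$ given $\cf_t$. If $\Phi$ is $\cf_s$-measurable and $t\ge s$, it follows that $\EE_\nu[\Phi|\cz_t,X_t]=\EE_\nu[\Phi|\ct_t]$. For such $\Phi$, martingale convergence gives
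\begin{equation}\label{eq:limit}
\Lambda_t(\Phi)\longrightarrow\big|\EE_\nu[\Phi|\ct_\infty]-\EE_\nu[\Phi|\cz_\infty]\big|
\end{equation}
in $L^1(\QQ_\nu)$, and almost surely along rational times.

Clearly (3) implies (2). If (2) holds, then \eqref{eq:bayes} and \eqref{eq:limit} show that $\EE_\nu[\Phi|\ct_\infty]=\EE_\nu[\Phi|\cz_\infty]$ for the densities appearing in (2). These span a dense subspace of $L^1(\QQ_\nu)$, so (1) holds.

Assume (1), let $\Phi$ be any density, and let $t$ run through the rationals. Let $\Phi'$ be bounded and $\cf_s$-measurable for some $s$. By \eqref{eq:limit}, the bounded variables $\Lambda^*_T=\sup_{t\ge T}\Lambda_t(\Phi')$ decrease to $0$ as $T\to\infty$. For $t\ge T$,
\[
\EE_\nu[\Lambda_t(\Phi)|\cz_t]\le\EE_\nu\big[\Lambda^*_T+2|\Phi-\Phi'|\,\big|\,\cz_t\big].
\]
Letting $t\to\infty$ and then $T\to\infty$, we obtain
\[
\EE_\nu\Big[\limsup_{t\to\infty}\EE_\nu[\Lambda_t(\Phi)|\cz_t]\Big]\le2\,\EE_\nu|\Phi-\Phi'| .
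\]
The right-hand side can be made arbitrarily small, so the upper limit vanishes almost surely. On the other hand $\EE_\nu[\Phi|\cz_t]\to\EE_\nu[\Phi|\cz_\infty]$, which is positive almost surely under $\Phi\QQ_\nu$. Hence \eqref{eq:bayes} gives the convergence in (3) along rational times. It extends to real times because the filters are weakly right continuous and the total variation distance is weakly lower semicontinuous.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{thm:main}
Let $a$ and $h$ be globally Lipschitz. The following are equivalent.

(a) The classical filter is stable: $\EE_\mu\|\pi^\mu_t-\pi^\nu_t\|_{\TV}\to0$ for all probability measures $\mu\ll\nu$.

(b) For some $\nu$, we have $\ct_\infty=\cz_\infty$ up to $\QQ_\nu$-null sets.

(c) For every anticipative initial condition $X_0\in\DD^{1/2,2}_{\loc}$ and every probability measure $\nu$,
\begin{equation}\label{eq:stable}
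\lim_{t\to\infty}\|\pi_t-\pi^\nu_t\|_{\TV}=0\qquad\PP\text{-almost surely.}
\end{equation}
\end{theorem}

\begin{proof}
Taking $X_0=\xi$ with law $\mu$ shows that (c) implies (a).

Assume (a), and set $d_t(\mu,\nu)=\EE_\mu\|\pi^\mu_t-\pi^\nu_t\|_{\TV}$. Let $s$ and $\Phi$ be as in Lemma \ref{lem:tail}(2). Given $\cz_s$, the pair $(X_{s+\cdot},Z_{s+\cdot}-Z_s)$ has law $\QQ_{\pi^\Phi_s}$ under $\Phi\QQ_\nu$, and law $\QQ_{\pi^\nu_s}$ under $\QQ_\nu$. Also $\pi^\Phi_s\ll\pi^\nu_s$ by Bayes' formula. Therefore
\[
\EE_\nu\big[\Phi\,\|\pi^\Phi_{s+t}-\pi^\nu_{s+t}\|_{\TV}\big]=\EE_\nu\big[\Phi\,d_t(\pi^\Phi_s,\pi^\nu_s)\big],
\]
which tends to $0$ by dominated convergence. Lemma \ref{lem:tail} now gives (b).

Assume (b). By Corollary \ref{cor:ac}(a) the measures $\QQ_\nu$ have the same null sets in $\ct_1$, so (b) holds for every $\nu$. By the same corollary, $\PP$ has a density $\Phi$ with respect to $\QQ_\nu$ on $\ct_1$. Then $\pi_t=\pi^\Phi_t$ for $t\ge1$, and \eqref{eq:stable} follows from Lemma \ref{lem:tail}(3).
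\end{proof}

\begin{cor}\label{cor:ergodic}
Suppose that the diffusion with generator $L$ has an invariant probability measure. Then \eqref{eq:stable} holds for every Lipschitz $h$, every $X_0\in\DD^{1/2,2}_{\loc}$ and every $\nu$.
\end{cor}

\begin{proof}
We use the following result \cite[Theorem 4.2]{vH}. Let $(\mathbf X_k,\mathbf Z_k)$ be a stationary hidden Markov model on Polish spaces. Assume that the law of $\mathbf X_k$ converges in total variation to the stationary law from almost every starting point, and that the law of $\mathbf Z_k$ given $\mathbf X_k$ has a strictly positive density with respect to a fixed measure. Then $\bigcap_l\sigma(\mathbf Z_k,k\ge0;\ \mathbf X_k,k\ge l)=\sigma(\mathbf Z_k,k\ge0)$ up to null sets.

Let $\nu_*$ be the invariant measure. Under $\QQ_{\nu_*}$, take $\mathbf X_k=(X_{k+s})_{0\le s\le1}$ and $\mathbf Z_k=(Z_{k+s}-Z_k)_{0\le s\le1}$. The laws of $X_1$ under the measures $\QQ_x$ are equivalent by Corollary \ref{cor:ac}(a), so the first assumption follows from Doob's theorem \cite{KuS}. The second follows from the Cameron--Martin formula. The conclusion is condition (b) of Theorem \ref{thm:main}.
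\end{proof}

\section{Anticipative filter: Linear case}\label{sec:linear}

We now let $a\in\RR^{m\times m}$ and $h\in\RR^{n\times m}$ be matrices, and we assume throughout this section that $(a,h)$ is detectable. This means that $e^{at}v\to0$ for every $v$ in the unobservable subspace $\bigcap_{k\ge0}\ker(ha^k)$. We denote by $\Pi$ the orthogonal projection on the orthogonal complement of that subspace.

Let us recall some classical facts \cite{KS,OP}. Since $(a,I_m)$ is controllable, the Riccati equation
\[
a\ga+\ga a^T+I_m-\ga h^Th\ga=0
\]
has a unique positive semidefinite solution $\ga$. It is positive definite, and
\[
A=a-\ga h^Th\qquad\text{satisfies}\qquad\lambda_0:=\min\{-\mathrm{Re}\,z:\ z\text{ is an eigenvalue of }A\}>0 .
\]
For a Gaussian $\nu$, the classical filter is the Kalman--Bucy filter $\pi^\nu_t=\cn(\hat X^0_t,P^0_t)$. The matrix $P^0_t$ is deterministic, is positive definite for $t>0$, and tends to $\ga$.

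\subsection{General anticipation}
When $(X_0,N)$ is not Gaussian, neither is $\pi_t$ in general. Still, the total loss caused by using the Kalman--Bucy filter is finite.

\begin{theorem}\label{thm:linear}
Let the system be linear and detectable. Then

(a) Relation \eqref{eq:stable} holds for every $X_0\in\DD^{1/2,2}_{\loc}$ and every probability measure $\nu$.

(b) Assume Hypothesis \ref{hyp} and let $\nu$ be Gaussian. Then $\EE H(\pi_t|\pi^\nu_t)$ and $\EE\,d_W(\pi_t,\pi^\nu_t)^2$ tend to $0$, and there is a constant $C$ depending only on $a,h,\nu$ such that
\[
\int_1^\infty\EE\Big[H(\pi_t|\pi^\nu_t)+d_W(\pi_t,\pi^\nu_t)^2\Big]dt\le C\big(1+\|X_0\|_{1/2}^2\big).
\]
\end{theorem}

\begin{proof}
We start with (b). Take $\tau=1$ and $K=K_{1,\nu}$. For $\ca\subset\ct_1$, write $H[\ca]=H_\ca(\PP|\QQ_\nu)\le K$. For $t\ge1$ set
\[
\ep(t)=\EE H(\pi_t|\pi^\nu_t)=H[\cz_t,X_t]-H[\cz_t],\qquad \delta(t)=H[\cg_{t+1}]-H[\cg_t].
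\]
The function $t\mapsto H[\cg_t]$ is nondecreasing and bounded by $K$. Hence $\delta(t)\to0$ and $\sum_{l\ge0}\delta(t+l)\le K$.

\smallskip\noindent\emph{Step 1: Entropy created in one unit of time.}
Let $\Xi=\big(X_{t+1},(Z_{t+s}-Z_t)_{0\le s\le1}\big)$. Under $\QQ_\nu$, its conditional law given $\cg_t$ is a kernel $\kappa(X_t)$ depending on $X_t$ only. By the chain rule and convexity,
\begin{equation}\label{eq:created}
\begin{split}
H[\cz_{t+1},X_t,X_{t+1}]-H[\cz_t,X_t]&=\EE H\big(\Law(\Xi|\cz_t,X_t)\,\big|\,\kappa(X_t)\big)\\
&\le\EE H\big(\Law(\Xi|\cg_t)\,\big|\,\kappa(X_t)\big)\le\delta(t).
\end{split}
\end{equation}

\smallskip\noindent\emph{Step 2: Contraction.}
Let $p$ and $q$ be the conditional laws of $(X_t,X_{t+1})$ given $\cz_{t+1}$, under $\PP$ and $\QQ_\nu$ respectively. Denote their marginals by $p_1,p_2$ and $q_1,q_2$. The law $q$ is Gaussian, and $q_2$ has covariance $P^0_{t+1}$. Under $q$, the conditional covariance of $X_{t+1}$ given $X_t$ is the Kalman--Bucy covariance $\Gamma>0$ at time $1$ for a deterministic initial condition. Since $P^0$ is bounded, we can fix $\theta\in(0,1)$ such that $(1-\theta^2)P^0_s\le\Gamma$ for all $s$. All canonical correlations between the two components of $q$ are then at most $\theta$. Nelson's hypercontractivity theorem \cite{Ne} gives, for $f,g\ge0$,
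\[
\int f(x)g(x')\,q(dx,dx')\le\|f\|_{L^{1+\theta}(q_1)}\|g\|_{L^{1+\theta}(q_2)} .
\]
We pass to the dual form as in \cite{CC}. Take $f^{1+\theta}=dp_1/dq_1$ and $g^{1+\theta}=dp_2/dq_2$, and apply the entropy inequality to $\log f(x)+\log g(x')$. We get $H(p_1|q_1)+H(p_2|q_2)\le(1+\theta)H(p|q)$, that is,
\[
H(p_2|q_2)\le\theta H(p|q)+\big(H(p|q)-H(p_1|q_1)\big).
\]
The left-hand side has expectation $\ep(t+1)$. By \eqref{eq:created} and the monotonicity of $H[\cdot]$,
\begin{align*}
\EE H(p|q)&=H[\cz_{t+1},X_t,X_{t+1}]-H[\cz_{t+1}]\le\ep(t)+\delta(t),\\
\EE\big[H(p|q)-H(p_1|q_1)\big]&=H[\cz_{t+1},X_t,X_{t+1}]-H[\cz_{t+1},X_t]\le\delta(t).
\end{align*}
We conclude that
\begin{equation}\label{eq:recursion}
\ep(t+1)\le\theta\,\ep(t)+2\delta(t).
\end{equation}

\smallskip\noindent\emph{Step 3: Conclusion.}
Since $\ep\le K$, relation \eqref{eq:recursion} gives $\ep(t)\to0$ and $\sum_{l\ge0}\ep(t+l)\le3K/(1-\theta)$. Integrating over $t\in[1,2]$, we obtain $\int_1^\infty\ep(t)dt\le3K/(1-\theta)$. Talagrand's inequality \cite{Ta} reads $d_W(\pi_t,\pi^\nu_t)^2\le2\|P^0_t\|\,H(\pi_t|\pi^\nu_t)$. Together with \eqref{eq:K}, this proves (b).

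The proof that $\ep(t)\to0$ used no property of $\PP$ other than $H_{\ct_1}(\PP|\QQ_\nu)<\infty$. It therefore applies to $\Phi\QQ_\nu$ for every bounded density $\Phi$. By Pinsker's inequality, condition (2) of Lemma \ref{lem:tail} is satisfied. Hence condition (b) of Theorem \ref{thm:main} holds, and (a) follows.
\end{proof}

\subsection{Gaussian anticipation}
Suppose now that $(X_0,N)$ is jointly Gaussian, so that \eqref{eq:gaussX0} holds and $\pi_t=\cn(\hat X_t,P_t)$. Let $\nu$ be the law of $X_0$. We make no assumption on the function $\rho$ of \eqref{eq:rho}. The speed of convergence is governed by the $m\times m$ matrix
\begin{equation}\label{eq:r}
r(t)=\int_0^te^{A(t-s)}\ga h^T\rho'(s)\,ds .
\end{equation}
It is the convolution of two square integrable functions, so it is bounded and tends to $0$.

\begin{theorem}\label{thm:gauss}
Let the system be linear and detectable, and let $(X_0,N)$ be jointly Gaussian. There are a constant $c>0$ and a centered Gaussian $(\cz_t)$-martingale $\Theta_t\in\RR^m$, whose covariance $\Sigma_t$ satisfies $c\,\Pi\le\Sigma_t\le c^{-1}\Pi$ for $t\ge1$, such that the following holds for every $\lambda\in(0,\lambda_0)$.

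(a) Almost surely and in $L^2$,
\[
\hat X_t-\hat X^0_t=-r(t)\Theta_t+O(e^{-\lambda t}).
\]

(b) The conditional covariance satisfies
\[
P_t-\ga=-r(t)\Sigma_t\,r(t)^T+O\big(e^{-\lambda t}|r(t)|+e^{-2\lambda t}\big).
\]

(c) Almost surely, $d_W(\pi_t,\pi^\nu_t)=O(|r(t)\Pi|+e^{-\lambda t})$, which tends to $0$.

(d) We have $\big(\EE|\hat X_t-\hat X^0_t|^2\big)^{1/2}=O(e^{-\lambda t})$ if and only if there is a matrix $\ell$ such that
\begin{equation}\label{eq:iff}
h^T\rho(t)\Pi=\ell+O(e^{-\lambda t}).
\end{equation}
In that case $P_t-\ga=O(e^{-\lambda t})$, and $d_W(\pi_t,\pi^\nu_t)=O(e^{-\lambda t})$ almost surely.
\end{theorem}

\begin{proof}
We compare both filters with the Kalman--Bucy filter for the prior $\bar\nu=\cn(\EE X_0,\ga)$. Its mean and innovation are given by
\[
d\bar X_t=A\bar X_t\,dt+\ga h^TdZ_t,\quad\bar X_0=\EE X_0,\qquad V_t=Z_t-\int_0^th\bar X_s\,ds .
\]
Since $d\bar X_t=a\bar X_t\,dt+\ga h^TdV_t$, the process $V$ generates the filtration $(\cz_t)$. The error $E_t=X_t-\bar X_t$ satisfies
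\begin{equation}\label{eq:error}
dE_t=AE_t\,dt+dW_t-\ga h^TdN_t,\qquad dV_t=hE_t\,dt+dN_t .
\end{equation}
Let $\eta\sim\cn(0,\ga)$ be independent of $(\xi,N,W)$, and let $(E^*,V^*)$ solve \eqref{eq:error} with $E^*_0=\eta$ and $V^*_0=0$. This pair is the error and the innovation of a classical model. So $V^*$ is a Brownian motion, and $E^*_t\sim\cn(0,\ga)$ is independent of $(V^*_s)_{s\le t}$. With $\zeta=X_0-\EE X_0-\eta$, we have
\begin{equation}\label{eq:compare}
E_t=E^*_t+e^{At}\zeta,\qquad dV_t=dV^*_t+he^{At}\zeta\,dt .
\end{equation}
Solving \eqref{eq:error} for $E^*$ and using \eqref{eq:gaussX0}, we also find
\begin{equation}\label{eq:cross}
\EE[E^*_t\zeta^T]=-r(t)-e^{At}\ga .
\end{equation}

\smallskip\noindent\emph{Step 1: The covariance of $V$ is invertible.}
Define $U:\RR^m\to L^2(\RR_+;\RR^n)$ by $(Uv)(s)=he^{As}v$, and let $U^T$ be its adjoint. By \eqref{eq:compare}, for $f\in L^2(\RR_+;\RR^n)$,
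\[
V(f):=\int_0^\infty f^TdV=V^*(f)+\zeta^TU^Tf .
\]
Hence $\EE[V(f)^2]=\langle\cc f,f\rangle$, where the nonnegative operator $\cc$ is the identity plus an operator of finite rank. If $f\ne0$, then $V(f)$ is a nondegenerate Gaussian variable under $\QQ_{\bar\nu}$. Since $\PP\ll\QQ_{\bar\nu}$ on $\cz_\infty$ by Corollary \ref{cor:ac}, we get $V(f)\ne0$ almost surely under $\PP$. Thus $\cc$ is injective. By the Fredholm alternative it has a bounded inverse.

\smallskip\noindent\emph{Step 2: An exact formula.}
Define the Gaussian vector $\Theta$ by $v^T\Theta=V(\cc^{-1}Uv)$ for $v\in\RR^m$, and set $\Theta_t=\EE[\Theta|\cz_t]$. Then $\EE[\Theta\,V(f)]=U^Tf$ for all $f$. It follows that
\[
v^T\Sigma_tv=\sup_f\frac{\langle Uv,f\rangle^2}{\langle\cc f,f\rangle},
\]
where $f\ne0$ ranges over the functions supported in $[0,t]$. By Step 1, this lies between two constant multiples of $\int_0^t|he^{As}v|^2ds$. The latter quadratic form is nondecreasing and bounded in $t$, and for $t>0$ its kernel is $\bigcap_k\ker(hA^k)=\bigcap_k\ker(ha^k)$. This proves the bounds on $\Sigma_t$. In particular $\Theta_t=\Pi\Theta_t$.

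If $f$ is supported in $[0,t]$, then $E^*_t$ is independent of $V^*(f)$, and \eqref{eq:cross} gives
\[
\EE[E^*_t\,V(f)]=-\big(r(t)+e^{At}\ga\big)U^Tf .
\]
So the centered Gaussian vector $E^*_t+(r(t)+e^{At}\ga)\Theta$ is independent of $\cz_t$. Conditioning the first identity of \eqref{eq:compare} on $\cz_t$, we obtain
\begin{equation}\label{eq:exact}
\hat X_t-\bar X_t=\hat E_t=-r(t)\Theta_t+e^{At}M_t,\qquad M_t=\EE[\zeta-\ga\Theta|\cz_t].
\end{equation}
The martingales $\Theta_t$ and $M_t$ are bounded in $L^2$, hence almost surely bounded.

\smallskip\noindent\emph{Step 3: Proof of (a), (b) and (c).}
Steps 1 and 2 apply to the classical model $\QQ_\nu$, for which $r=0$. They give $\hat X^0_t-\bar X_t=e^{At}M^0_t$, where $M^0$ is an $L^2$-bounded martingale under $\QQ_\nu$. It is almost surely bounded under $\QQ_\nu$, and therefore under $\PP$. By Step 1 under $\QQ_\nu$, each coordinate of $M^0_t$ has the form $V(f_t)$ with $\sup_t\|f_t\|_{L^2}<\infty$. So $M^0$ is also bounded in $L^2(\PP)$. Since $|e^{At}|=O(e^{-\lambda t})$, item (a) follows from \eqref{eq:exact}.

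Next, $P_t=\Cov(E_t)-\Cov(\hat E_t)$. Up to the error term stated in (b), the first covariance equals $\ga$ by \eqref{eq:compare} and \eqref{eq:cross}, and the second equals $r(t)\Sigma_tr(t)^T$ by \eqref{eq:exact}. This proves (b). In the classical model it gives $P^0_t-\ga=O(e^{-2\lambda t})$.

Finally, with the Hilbert--Schmidt norm on matrices,
\[
d_W(\pi_t,\pi^\nu_t)\le|\hat X_t-\hat X^0_t|+|P_t^{1/2}-(P^0_t)^{1/2}| .
\]
The square root is Lipschitz near $\ga>0$, so (c) follows from (a) and (b).

\smallskip\noindent\emph{Step 4: Proof of (d).}
By (a) and the bounds on $\Sigma_t$, the mean square estimate in (d) is equivalent to $r(t)\Pi=O(e^{-\lambda t})$. From \eqref{eq:r} we have
\[
\ga h^T\rho(t)=r(t)-A\int_0^tr(s)\,ds .
\]
Since $\ga$ is invertible, $r(t)\Pi=O(e^{-\lambda t})$ implies \eqref{eq:iff}. Conversely, assume \eqref{eq:iff} and set $g(t)=\ga(h^T\rho(t)\Pi-\ell)$. An integration by parts gives
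\[
r(t)\Pi=g(t)-e^{At}g(0)+\int_0^tAe^{A(t-s)}g(s)\,ds=O(e^{-\lambda t}),
\]
because $\lambda<\lambda_0$. The last assertion of (d) follows from (b) and (c).
\end{proof}

\begin{remark}
If $\rho'$ has compact support, then \eqref{eq:iff} holds for every $\lambda$, and we recover the stability theorem of \cite{LLT}. In contrast, take $m=n=1$, $h\ne0$ and $\rho'(t)=(1+t)^{-p}$ with $p>1/2$. Then $r(t)\sim\ga h\,t^{-p}/\lambda_0$, so almost surely
\[
t^p(\hat X_t-\hat X^0_t)\longrightarrow-\frac{\ga h}{\lambda_0}\,\Theta ,
\]
and the limit is a nondegenerate Gaussian variable. Thus exponential stability fails in general. The same example shows that the power $2$ of $d_W$ in the integral of Theorem \ref{thm:linear}(b) cannot be lowered.
\end{remark}

\section{An unstable filter}\label{sec:counter}

In this section we show that the weight $\sqrt{1+k}$ in Hypothesis \ref{hyp} has the optimal order. For a sequence $w(k)\ge0$, write $\|G\|_w^2=\sum_kw(k)\EE|J_kG|^2$. The idea is to let the successive digits of $X_0$ cancel the observation noise modulo a lattice, at shorter and shorter times, and so transmit a message at each of these times. At a single scale this is the modulo precoding used for Costa's dirty paper channel \cite{Co,ESZ}. The point here is that the cost of one message in $\DD^{1/2,2}$ stays bounded as its time scale tends to $0$.

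\begin{theorem}\label{thm:counter}
Let $a,h$ be globally Lipschitz, with $h$ of class $C^1$ and not constant. Let $w(k)\ge0$ satisfy $w(k)=o(\sqrt k)$. There is a bounded $X_0=F(N)$ with $\|X_0\|_w<\infty$ such that, for every $t>0$:

(a) The whole path $(N_s)_{s\ge0}$ is almost surely equal to a measurable function of $(Z_s)_{s\le t}$. The law of $(Z_s)_{s\le t}$ is singular with respect to the Wiener measure.

(b) Almost surely, $\pi_t$ is carried by the level set $\{x:\,h(x)=h(X_t)\}$.

(c) Suppose that the system is linear and detectable. Let $\pi^\nu$ be the Kalman--Bucy filter with any Gaussian prior, computed pathwise from $Z$. Then almost surely
\[
\|\pi_t-\pi^\nu_t\|_{\TV}=2\qquad\text{and}\qquad\|h\|^2\,d_W(\pi_t,\pi^\nu_t)^2\ge\tr(hP^0_th^T),
\]
and the last quantity tends to $\tr(h\ga h^T)>0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Some coordinate of $h$, say $h^1$, has a nonzero gradient at some point. Inverting $h^1$ along a line through this point, we find $v_0\in\RR$, $\delta_0>0$ and a bounded Lipschitz map $\psi:\RR\to\RR^m$ such that
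\begin{equation}\label{eq:psi}
h^1(\psi(v))=v\qquad\text{whenever }|v-v_0|\le\delta_0 .
\end{equation}
The messages $\mu_1,\mu_2,\dots$ are the random variables $\frac1{2\pi}\arctan N^l_q$, for $1\le l\le n$ and rational $q>0$, listed so that each of them appears infinitely often.

\smallskip\noindent\emph{Step 1: Construction.}
For $j\ge1$, let $\sigma_j$ be the continuous $1$-periodic function which equals $-u$ for $u\in[0,1-2^{-j}]$ and is affine on $[1-2^{-j},1]$. It is bounded by $1$ and $2^j$-Lipschitz. Moreover, $u+\sigma_j(u)$ is an integer unless the fractional part of $u$ exceeds $1-2^{-j}$.

We define random variables $v_j$ by induction. Given $v_{j-1}$ and $\delta_{j-1}$, we choose $t_j\in(0,1]$ so small that
\begin{equation}\label{eq:delta}
\delta_j:=4^j\sqrt{t_j}\le2^{-j}\delta_{j-1}.
\end{equation}
A further smallness condition on $t_j$ is imposed in Step 2. We then set
\begin{equation}\label{eq:vj}
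U_j=\frac1{\delta_j}\Big(v_{j-1}+\frac{N^1_{t_j}}{t_j}\Big)-c_j-\mu_j,\qquad v_j=v_{j-1}+\delta_j\,\sigma_j(U_j).
\end{equation}
Here $c_j\in[0,1]$ is a constant chosen so that
\begin{equation}\label{eq:bad}
\PP\big(U_j+\sigma_j(U_j)\notin\mathbb Z\big)\le2^{-j}.
\end{equation}
Such a constant exists, because the average of this probability over $c_j\in[0,1]$ is at most $2^{-j}$. By \eqref{eq:delta}, the sequence $v_j$ converges uniformly to a limit $v_\infty$, and
\begin{equation}\label{eq:rest}
|v_\infty-v_j|\le2\delta_{j+1}\le2^{-j}\delta_j,\qquad j\ge0 .
\end{equation}
We take $X_0=\psi(v_\infty)$. It is bounded, and $h^1(X_0)=v_\infty$ by \eqref{eq:psi} and \eqref{eq:rest}.

\smallskip\noindent\emph{Step 2: Regularity.}
In this step $\kappa_j$ denotes constants which may depend on $j$ and on the earlier choices, but not on $t_j$ or $c_j$. Each $v_j$ is a Lipschitz function of finitely many values of $N$, so it has a bounded Malliavin derivative. Since $\|D(N^1_{t_j}/t_j)\|_{L^2}=t_j^{-1/2}$, the chain rule applied to \eqref{eq:vj} gives $\|Dv_j\|_{L^2}\le\kappa_jt_j^{-1/2}$. Also $|v_j-v_{j-1}|\le4^j\sqrt{t_j}$. Hence $G_j=\psi(v_j)-\psi(v_{j-1})$ satisfies
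\[
\|G_j\|_0\le\kappa_j\,t_j^{1/2},\qquad\|G_j\|_1\le\kappa_j\,t_j^{-1/2},\qquad\|G_j\|_{1/2}^2\le\|G_j\|_0\|G_j\|_1\le\kappa_j^2 .
\]
For every $\ep>0$ there is a constant $C(\ep)$ such that $w(k)\le\ep\sqrt{1+k}+C(\ep)$ for all $k$. Therefore
\[
\|G_j\|_w^2\le\kappa_j^2\big(\ep+C(\ep)\,t_j\big).
\]
We can thus choose $t_j$ small enough that $\|G_j\|_w\le2^{-j}$, whatever the value of $c_j$. Since $X_0=\psi(v_0)+\sum_jG_j$ in $L^2$, we get $\|X_0\|_w<\infty$.

\smallskip\noindent\emph{Step 3: Decoding.}
Set
\[
S_j=\frac{Z^1_{t_j}}{t_j\delta_j}-c_j,\qquad R_j=\frac1{t_j}\int_0^{t_j}\big(h^1(X_s)-h^1(X_0)\big)ds .
\]
Then $Z^1_{t_j}=t_j(v_\infty+R_j)+N^1_{t_j}$, and \eqref{eq:vj} gives
\begin{equation}\label{eq:decode}
S_j-\mu_j=\big(U_j+\sigma_j(U_j)\big)+\frac{v_\infty-v_j}{\delta_j}+\frac{R_j}{\delta_j}.
\end{equation}
By \eqref{eq:bad} and the Borel--Cantelli lemma, the first term on the right is almost surely an integer for all large $j$. The second tends to $0$ by \eqref{eq:rest}. Since $X_0$ is bounded, Gronwall's lemma gives $\EE|X_s-X_0|\le C\sqrt s$ for $s\le1$. So $\EE|R_j|/\delta_j\le C4^{-j}$, and the third term tends to $0$ almost surely. We conclude from \eqref{eq:decode} that
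\[
e^{2\pi iS_j}-e^{2\pi i\mu_j}\longrightarrow0\qquad\text{almost surely.}
\]
Along the indices $j$ which carry a given pair $(l,q)$, the sequence $e^{2\pi iS_j}$ therefore converges to $e^{i\arctan N^l_q}$. This limit determines $N^l_q$. Since $t_j\to0$ and $N$ is continuous, the first assertion of (a) follows.

Under the Wiener measure, on the other hand, $S_j-S_{j'}$ is Gaussian with variance at least $1/(2t_j\delta_j^2)$ for $j'>j$, because $t_{j'}\le t_j/2$. Modulo $1$, this difference is asymptotically uniform as $j\to\infty$. Hence any fixed subsequence of $e^{2\pi iS_j}$ converges with probability $0$. This proves the second assertion of (a).

\smallskip\noindent\emph{Step 4: The filter.}
The variable $h(X_t)$ is the left derivative of $Z-N$ at time $t$. By (a) it is $\cz_t$-measurable up to null sets, which gives (b). In the linear case $h\ne0$, so $\pi_t$ is carried by a proper affine subspace, whereas $\pi^\nu_t$ is a nondegenerate Gaussian law. The two measures are thus singular. Their images under $h$ are a Dirac mass and a law with covariance $hP^0_th^T$, which gives the lower bound on $d_W$. This proves (c).
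\end{proof}

Combining Theorem \ref{thm:linear}(a) with Theorem \ref{thm:counter} for $w(k)=\sqrt{1+k}/\log(2+k)$, we obtain the exact threshold.

\begin{cor}
Consider a detectable linear system with $h\ne0$, a Gaussian prior $\nu$, and $\alpha\ge0$. Then \eqref{eq:stable} holds for every $X_0\in\DD^{\alpha,2}$ if and only if $\alpha\ge1/2$.
\end{cor}

\end{document}
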